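# Dimension bounds for the variation of viscosity algorithms for monotone inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung proved the convergence of an implicit and an explicit viscosity scheme for a solvable monotone inclusion coupled with a fixed point problem. We study how far, in $\mathbb R^d$, convergence can be strengthened to finiteness of the $q$-variation. For a constant step size, the implicit net has finite $q$-variation for all $q\ge K\sqrt d$, whatever the contraction. We construct examples with infinite $q$-variation for $1\le q<cd^{1/3}$. Here $K$ and $c$ are absolute constants. In the plane the best exponent is exactly $2$. For a smooth contraction $f$ of $\mathbb R^d$, all constant-step nets have finite $2$-variation if and only if the form $\langle x-f(x),dx\rangle$ is Frobenius integrable. These results carry over to the explicit scheme with constant step size, constant relaxation and weights proportional to $(n+1)^{-r}$, $0<r<1$. For freely varying step sizes and $d\ge2$, we characterize the parameter sequences along which the implicit net obeys a uniform variation bound.

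**MSC:** 47H05; 47H09; 47J25; 15A60; 53C17

**Keywords:** maximal monotone operator; strictly pseudocontractive mapping; viscosity approximation; $q$-variation; factorization norm; Heisenberg group

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of the Euclidean space $\mathbb R^d$. We are given an $\alpha$-inverse-strongly monotone mapping $A:C\to\mathbb R^d$ and a $k$-strictly pseudocontractive mapping $T:C\to C$, where $\alpha>0$ and $0\le k<1$. That is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 .$$
We are also given a maximal monotone operator $B$ with domain in $C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$. Writing $F(T)$ for the fixed point set of $T$, we always assume that
$$\Omega:=F(T)\cap(A+B)^{-1}0\neq\emptyset .$$

Fix $k'\in[k,1)$ and put $S=k'I+(1-k')T$. For $0<\lambda<2\alpha$, both $S$ and $W_\lambda=SJ_\lambda(I-\lambda A)$ are nonexpansive self-mappings of $C$ that fix every point of $\Omega$. Given a contraction $f:C\to C$ with constant $l\in[0,1)$, Jung [1] considered the schemes
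$$x_t=tf(x_t)+(1-t)W_{\lambda_t}x_t,\qquad 0<t<1, \tag{1.1}$$
$$u_{n+1}=\alpha_nf(u_n)+\beta_nu_n+(1-\alpha_n-\beta_n)W_{\lambda_n}u_n,\qquad u_0\in C. \tag{1.2}$$
He proved that $x_t$ converges to a point $\tilde x\in\Omega$ as $t\to0$, for any choice of $\lambda_t\in[a,b]\subset(0,2\alpha)$. Under suitable conditions on the parameters, $u_n$ has the same limit.

One way to strengthen a convergence theorem is to limit the oscillation that precedes convergence. For $q\ge1$, the *$q$-variation* of a net or sequence is
$$V_q(\{x_t\})=\sup\Big(\sum_i\|x_{t_{i+1}}-x_{t_i}\|^q\Big)^{1/q},$$
where the supremum is over finite monotone sequences of indices. A net makes at most $(V_q/\varepsilon)^q$ successive moves of size $\varepsilon$. For bounds of this type on ergodic averages, see [2, 3].

When $f$ and $\lambda_t$ are constant, Halpern's argument [4] gives $V_2(\{x_t\})<\infty$. Torralba [5] and Bolte and Pauwels [6] showed that such Tikhonov paths can have infinite length. For nonconstant $f$, Kohlenbach and Pinto [7] obtained rates of metastability, a weaker kind of information than a variation bound. A related problem concerns nested Galerkin approximations. There Feischl [8] and Feischl and Niederkofler [9] bound the sum of $N$ squared increments by $O(N^{1-\delta})$, with $\delta$ depending on the conditioning of the operator. We know of no earlier exponent for (1.1) that is independent of $l$, and of no published example in a fixed dimension with $V_2=\infty$ at a constant step size.

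In this paper we show that, for a constant step size, the worst variation exponent of (1.1) in $\mathbb R^d$ lies between $cd^{1/3}$ and $K\sqrt d$ (Theorems 3.1 and 3.2). It equals $2$ in the plane and exceeds $2$ in every higher dimension. We also identify the smooth contractions of $\mathbb R^d$ for which the exponent $2$ survives (Theorems 3.3 and 3.4). For the arbitrary step sizes allowed in [1], we determine exactly how sparsely the net must be sampled for a uniform bound to hold (Theorem 3.5). Finally, we transfer the constant-step results to (1.2) with power weights, and to variational inequalities and equilibrium problems.

We do not close the gap between $d^{1/3}$ and $d^{1/2}$. Remark 3.1 relates it to a known gap in the theory of approximate rank.

## 2 Preliminaries and lemmas

The functional $V_q$ is a seminorm. It is nonincreasing in $q$ and subadditive over adjacent parameter intervals.

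For real matrices, $\|\cdot\|_r$ is the Schatten norm and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. If $\mathbf X$ and $\mathbf Y$ have equally many rows, polar decomposition gives
$$\|\mathbf X^\top\mathbf Y\|_1\le\|(\mathbf X\mathbf X^\top)^{1/2}(\mathbf Y\mathbf Y^\top)^{1/2}\|_1. \tag{2.1}$$

The norm $\gamma_2(\Lambda)$ of a matrix is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over all factorizations $\Lambda_{ij}=\langle u_i,v_j\rangle$. It dominates every $|\Lambda_{ij}|$ and does not increase on passing to submatrices. If $\operatorname{rank}\Lambda\le n$, the vectors can be taken in $\mathbb R^n$: project the $u_i$ onto the span of the $v_j$, and then the $v_j$ onto the span of the new $u_i$.

We use three known results.

**Lemma 2.1** (Hilbert's inequality [10], applied coordinatewise) *For finitely many vectors $u_i,v_i$ in a Euclidean space,*
$$\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\le\pi\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

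**Lemma 2.2** [11] *The norm $\gamma_2(\Lambda)$ is the maximum of $\|(\sqrt{\mu_i}\,\Lambda_{ij}\sqrt{\nu_j})\|_1$ over all probability vectors $\mu,\nu$.*

**Lemma 2.3** [12] *Given $N\ge2$ vectors and $\varepsilon\in(0,1)$, there is a linear map $\Pi$ into $\mathbb R^m$, with $m=O(\varepsilon^{-2}\log N)$, such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$ for any two of them.*

The next three lemmas give the upper bound. Testing a triangular pattern against Hilbert's matrix goes back to Kwapień and Pełczyński [13]. Normalizing second moments to bound the rank of a sign pattern is an idea of Forster [14].

An *ordered system* of length $N$ in $\mathbb R^n$ consists of independent, finitely valued random vectors $U_1,V_1,\dots,U_N,V_N$ in the closed unit ball, such that $(j-i)\langle U_i,V_j\rangle\ge0$ almost surely for all $i,j$. We write
$$X_i=(\mathbb E\,U_iU_i^\top)^{1/2},\qquad Y_i=(\mathbb E\,V_iV_i^\top)^{1/2}.$$
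Note that $\|X_i\|_2\le1$ and $\|Y_i\|_2\le1$.

**Lemma 2.4** *For an ordered system and any orthogonal projections $P,Q$,*
$$\sum_{i\ne j}\frac{\langle PX_i,QY_j\rangle}{|i-j|}\le\pi N(\operatorname{rank}P\cdot\operatorname{rank}Q)^{1/4}.$$

*Proof* Let $\hat U_i=PX_i^+U_i$ and $\hat V_j=QY_j^+V_j$, where $^+$ denotes the pseudoinverse. Then $\mathbb E\,\hat U_iU_i^\top=PX_i$ and $0\preceq\mathbb E\,\hat U_i\hat U_i^\top\preceq P$. With primes denoting an independent copy,
$$\|\mathbb E\,U_i\otimes\hat U_i\otimes\hat U_i\|^2=\mathbb E\,\langle U_i,U_i'\rangle\langle\hat U_i,\hat U_i'\rangle^2\le\|\mathbb E\,\hat U_i\hat U_i^\top\|_2^2\le\operatorname{rank}P .$$
The same holds for $V_j$ and $Q$.

Put $\xi_{ij}=\langle U_i,V_j\rangle$ and $\eta_{ij}=\langle\hat U_i,\hat V_j\rangle$. The ordering gives $|\xi_{ij}|/|i-j|=\xi_{ij}/(j-i)$. Apply Lemma 2.1 first to the means $\mathbb EU_i,\mathbb EV_j$ and then to the tensors above. This gives
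$$\sum_{i\ne j}\frac{\mathbb E|\xi_{ij}|}{|i-j|}\le\pi N,\qquad \sum_{i\ne j}\frac{\mathbb E|\xi_{ij}|\eta_{ij}^2}{|i-j|}\le\pi N(\operatorname{rank}P\cdot\operatorname{rank}Q)^{1/2}.$$
Since $\mathbb E\,\xi_{ij}\eta_{ij}=\langle PX_i,QY_j\rangle$, the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 2.5** *There is an absolute constant $K_0$ with the following property. If an ordered system in $\mathbb R^n$ satisfies $\|X_iY_i\|_1\ge\frac12$ for every $i$, then its length is less than $2^{K_0\sqrt n}$.*

*Proof* Discarding at most half of the indices, we may assume that the length $N$ is a power of $2$. For an interval $\mathcal I$ of indices, put
$$X_{\mathcal I}=(\operatorname{avg}_{i\in\mathcal I}X_i^2)^{1/2},\qquad Y_{\mathcal I}=(\operatorname{avg}_{i\in\mathcal I}Y_i^2)^{1/2},\qquad \Phi(\mathcal I)=\operatorname{tr}X_{\mathcal I}^{15/8}+\operatorname{tr}Y_{\mathcal I}^{15/8}.$$
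By Hölder's inequality, $0\le\Phi\le2n^{1/16}$. Averaging the laws of the $U_i$, and those of the $V_i$, over successive disjoint intervals produces a new ordered system. Its matrices are the corresponding $X_{\mathcal I}$ and $Y_{\mathcal I}$.

Let $c_0=\frac14(1-2^{-1/16})^2$. Fix an interval $\mathcal I$ whose size is a power of $2$ and at least $2^{11\sqrt n/c_0}$. Write $X=X_{\mathcal I}$ and $Y=Y_{\mathcal I}$.

Step 1. We show that $\langle X,Y\rangle\ge\frac14$. Apply (2.1) to the block rows $|\mathcal I|^{-1/2}[X_i]_{i\in\mathcal I}$ and $|\mathcal I|^{-1/2}[Y_i]_{i\in\mathcal I}$. The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. Hence
$$\tfrac12\le\|XY\|_1\le\|X^{1/2}\|_4\,\|X^{1/2}Y^{1/2}\|_2\,\|Y^{1/2}\|_4\le\langle X,Y\rangle^{1/2}.$$

Step 2. We show that the matrices must change under a suitable subdivision of $\mathcal I$. Order an orthonormal eigenbasis $e_1,\dots,e_n$ of $X$ by decreasing eigenvalue. For integers $r\ge0$, let $P_r$ project onto the span of the $e_j$ with $2^{-r-1}n<j\le2^{-r}n$. Then $\operatorname{rank}P_r\le2^{-r}n$. Since $\operatorname{tr}X^2\le1$, the eigenvalues of $X^2$ on the range of $P_r$ are at most $2^{r+1}/n$. Define $Q_s$ from $Y$ in the same way.

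By Step 1 and the choice of $c_0$, there are $P=P_r$ and $Q=Q_s$ with
$$\langle PX,QY\rangle\ge c_0\vartheta,\qquad\text{where }\vartheta=2^{-(r+s)/16}.$$
We have $1\le(\operatorname{rank}P\cdot\operatorname{rank}Q)^{1/4}\le\sqrt n\,\vartheta^4$. Therefore
$$h:=\lceil10\sqrt n\,\vartheta^3/c_0\rceil\le11\sqrt n\,\vartheta^3/c_0 .$$
Divide $\mathcal I$ into $L=2^h$ equal intervals $\mathcal I_1,\dots,\mathcal I_L$, and put
$$\varepsilon_i=\|P(X_{\mathcal I_i}-X)\|_2,\qquad\varepsilon_i'=\|Q(Y_{\mathcal I_i}-Y)\|_2,\qquad\varepsilon=\operatorname{avg}_i(\varepsilon_i+\varepsilon_i').$$
Then $\langle PX_{\mathcal I_i},QY_{\mathcal I_j}\rangle\ge c_0\vartheta-\varepsilon_i-\varepsilon_j'$. Each sum $\sum_{j\ne i}|i-j|^{-1}$ lies between $\mathcal H$ and $2\mathcal H$, where
$$\mathcal H=\sum_{j=1}^{L-1}\frac1j\ge h\log2\ge2\pi\sqrt n\,\vartheta^3/c_0 .$$
Lemma 2.4 now gives $\mathcal H(c_0\vartheta-2\varepsilon)\le\pi\sqrt n\,\vartheta^4$. Hence
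$$\varepsilon\ge c_0\vartheta/4. \tag{2.2}$$

Step 3. We show that some $i$ satisfies $\Phi(\mathcal I_i)\le\Phi(\mathcal I)-c_1hn^{-7/16}$, with an absolute constant $c_1>0$. For $y\ge0$ we have $y^{15/8}\le\frac78y^2+\frac18y$, which can be written as
$$\tfrac1{16}+\tfrac{15}{16}y^2-y^{15/8}\ge\tfrac1{16}(y-1)^2 .$$
Let $e$ be one of the $e_j$, with eigenvalue $\rho>0$. Apply this inequality to the matrix $X_{\mathcal I_i}/\rho$, test it on $e$, and average over $i$. As $\operatorname{avg}_iX_{\mathcal I_i}^2=X^2$, we obtain
$$\rho^{15/8}-\operatorname{avg}_i\langle X_{\mathcal I_i}^{15/8}e,e\rangle\ge\tfrac1{16}\rho^{-1/8}\operatorname{avg}_i\|(X_{\mathcal I_i}-X)e\|^2 .$$
On the range of $P$ we have $\rho^{-1/8}\ge n^{1/16}\vartheta/2$. Eigenvectors with $\rho=0$ are annihilated by every $X_{\mathcal I_i}$ and contribute nothing.

Sum over the eigenbasis, do the same for $Y$, and use (2.2). This yields
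$$\Phi(\mathcal I)-\operatorname{avg}_i\Phi(\mathcal I_i)\ge\frac{n^{1/16}\vartheta}{32}\cdot\frac{\varepsilon^2}2\ge2^{-10}c_0^2n^{1/16}\vartheta^3\ge c_1hn^{-7/16},$$
with $c_1=2^{-10}c_0^3/11$.

Step 4. Start with the full index set. Pass repeatedly to the subinterval given by Step 3, until its size falls below $2^{11\sqrt n/c_0}$. Since $0\le\Phi\le2n^{1/16}$, the values of $h$ used have sum at most $2\sqrt n/c_1$. Thus $\log_2N\le(2/c_1+11/c_0)\sqrt n$. □

**Lemma 2.6** *Let $\Lambda$ be a square matrix of rank at most $n$ with $(j-i)\Lambda_{ij}\ge0$ for all $i,j$. Put $K_1=K_0+2$. Then*
$$\Big(\sum_i|\Lambda_{i+1,i}|^s\Big)^{1/s}\le4\gamma_2(\Lambda)\qquad\text{for all }s\ge K_1\sqrt n .$$

*Proof* We may assume that $\gamma_2(\Lambda)=1$. Put $L=\lceil2^{K_0\sqrt n}\rceil$, so that $2^s\ge2L$. Write $\Lambda_{\mathcal I}$ for the principal submatrix on an interval $\mathcal I$. Let $N_j$ be the largest number of disjoint intervals with $\gamma_2(\Lambda_{\mathcal I})>2^{-j}$. Then $N_0=0$.

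Suppose that $N_{j+1}\ge L(N_j+1)$. From the intervals counted by $N_{j+1}$, form $N_j+1$ runs of $L$ successive intervals. Some run $\mathcal I_1,\dots,\mathcal I_L$ spans an interval $\mathcal I$ with $\gamma_2(\Lambda_{\mathcal I})\le2^{-j}$. Factor $2^j\Lambda_{\mathcal I}$ by row and column vectors in the unit ball of $\mathbb R^n$.

For each $\mathcal I_i$, let $U_i$ and $V_i$ be a random row vector and a random column vector, drawn independently from the optimal probabilities that Lemma 2.2 gives for $\Lambda_{\mathcal I_i}$. These form an ordered system, and (2.1) gives $\|X_iY_i\|_1>\frac12$. This contradicts Lemma 2.5.

It follows that $N_j+1\le L^j$. Treating even and odd $i$ separately, we see that $|\Lambda_{i+1,i}|>2^{-j}$ for at most $2L^j$ indices $i$. Hence
$$\sum_i|\Lambda_{i+1,i}|^s\le\sum_{j\ge0}2L^{j+1}2^{-js}\le4L\le4^s .\qquad\square$$

We turn to the tools for the examples. For a convex function $\psi$, write $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$.

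**Lemma 2.7** *Let $f$ be a contraction of $\mathbb R^d$, and let $\{y_i\}$ be a bounded sequence with*
$$\delta_i:=\inf_{j>i}\langle y_i-f(y_i),y_j-y_i\rangle>0\qquad\text{for every }i. \tag{2.3}$$
*Then there are a convex Lipschitz function $\psi$ attaining its minimum and numbers $t_i\downarrow0$ in $(0,1)$ such that*
$$y_i=t_if(y_i)+(1-t_i)\operatorname{prox}_\psi y_i\qquad\text{for every }i.$$

*Proof* Put $g_i=y_i-f(y_i)$ and $\ell_i(x)=\delta_i/2-\langle g_i,x-y_i\rangle$. Let $M$ bound all the numbers $\|g_i\|^2$ and $|\ell_j(y_i+\varepsilon g_i)|$ with $0\le\varepsilon\le1$. Choose $\varepsilon_i\in(0,1]$ strictly decreasing to $0$, with
$$4M\varepsilon_i\le\min_{j\le i}\delta_j,\qquad 4M\varepsilon_{i+1}\le\varepsilon_i\delta_i .$$
Define $\psi=\max\{0,\sup_i\varepsilon_i\ell_i\}$. It vanishes at every cluster point of $\{y_i\}$.

Let $y_i'=y_i+\varepsilon_ig_i$. For $j<i$ we have $\ell_j(y_i')\le-\delta_j/2+M\varepsilon_i\le0$. For $j>i$ we have
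$$\varepsilon_j\ell_j(y_i')\le M\varepsilon_j\le\varepsilon_i\delta_i/4\le\varepsilon_i\ell_i(y_i').$$
Thus $-\varepsilon_ig_i\in\partial\psi(y_i')$, which means that $\operatorname{prox}_\psi y_i=y_i'$. Take $t_i=\varepsilon_i/(1+\varepsilon_i)$. □

Write the points of $\mathbb H^m=\mathbb C^m\times\mathbb R$ as $\xi=(w,z)$, and put
$$\omega(w,w')=\operatorname{Im}\sum_j\overline{w_j}\,w_j',\qquad Z(\xi,\xi')=z'-z+\omega(w,w').$$
Then $Z$ is the vertical displacement in the Heisenberg group. For $\kappa>0$, call a bounded sequence $\xi_i=(w_i,z_i)$ *$\kappa$-vertical* if
$$Z(\xi_i,\xi_j)\ge\kappa\|w_j-w_i\|^2\quad(i<j),\qquad\inf_{j>i}Z(\xi_i,\xi_j)>0\quad\text{for every }i.$$
For $i<j$ and $Z=Z(\xi_i,\xi_j)$, we have $|z_j-z_i|\le Z+\|w_i\|\|w_j-w_i\|$. Hence, in the Euclidean norm,
$$\|\xi_j-\xi_i\|^2\le\big(\kappa^{-1}(1+2\|w_i\|^2)+2Z\big)Z. \tag{2.4}$$

Part (a) of the next lemma is a discrete form of Antonelli and Young's result [15] that vertical curves in $\mathbb H^1$ can have dimension greater than $2$. We prove the form that we need. Part (b) uses the known low-rank approximation of the triangular $0$–$1$ matrix [16, 17].

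**Lemma 2.8**

(a) *For every $\kappa\ge1$, there are $q>2$ and a $\kappa$-vertical sequence in $\mathbb H^1$ with $V_q(\{w_i\})=\infty$.*

(b) *For every integer $h\ge1$, there are $m=O(h^3)$, $\kappa>0$ and a $\kappa$-vertical sequence in $\mathbb H^m$ with $V_q(\{w_i\})=\infty$ for $1\le q<h/5$.*

*Proof* Step 1. We describe a self-similar construction. Take $\rho\in(0,1)$ and points $g_j=(v_j,\zeta_j)$, $1\le j\le N$, with $v_1\ne v_2$. Define
$$\phi_j(w,z)=\big(v_j+\rho w,\ \zeta_j+\rho^2z-\rho\,\omega(v_j,w)\big).$$
Expanding gives
$$Z(\phi_i\xi,\phi_j\xi')=Z(g_i,g_j)+\rho^2Z(\xi,\xi')+\rho\,\omega(w+w',v_j-v_i). \tag{2.5}$$
To an infinite word $\sigma=\sigma_0\sigma_1\cdots$ in the letters $1,\dots,N$, assign the point
$$\xi(\sigma)=\Big(\sum_n\rho^nv_{\sigma_n},\ \sum_n\rho^{2n}\zeta_{\sigma_n}-\sum_{n<n'}\rho^{n+n'}\omega(v_{\sigma_n},v_{\sigma_{n'}})\Big).$$
These points form a bounded set $E$, and $\xi(j\sigma)=\phi_j\xi(\sigma)$. Suppose that, for some $\delta>0$,
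$$Z(\phi_i\xi,\phi_j\xi')\ge\max\{\delta,\ \kappa\|v_j-v_i+\rho(w'-w)\|^2\}\qquad(i<j,\ \ \xi,\xi'\in E). \tag{2.6}$$
Each $\phi_j$ multiplies $Z$ and squared horizontal distances by $\rho^2$. So two lexicographically ordered words that first differ in position $n$ give points with $Z\ge\max\{\delta\rho^{2n},\kappa\|w'-w\|^2\}$.

For $n=1,2,\dots$, take all words made of the following pieces, in this order: $n$ letters $N$; the letter $1$; any $n^2$ letters; one letter from $\{1,2\}$; and then only letters $1$. Listed lexicographically, they give a $\kappa$-vertical sequence. The infimum condition holds because a word differs from all later words no later than it differs from its successor.

The $n$th group contains $N^{n^2}$ consecutive pairs at horizontal distance $\rho^{n^2+n+1}\|v_2-v_1\|$. Hence $V_q(\{w_i\})=\infty$ whenever $N\rho^q>1$.

Step 2. We prove (a). Put
$$\eta=\frac1{20\kappa},\qquad\varepsilon^2=\frac\eta{50\kappa},\qquad\nu=\frac\eta{\varepsilon^2},\qquad g_j=\Big(\varepsilon e^{\mathrm i\nu j/N},\frac jN\Big),\qquad\rho^2=\frac{1+\eta/2}N .$$
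Let $N\to\infty$. The error terms below are uniform in $i,j,\xi,\xi'$. Points of $E$ satisfy $|w|\le\varepsilon+o(1)$ and $-o(1)\le z\le1+o(1)$. With $s=(j-i)/N$, we have
$$Z(g_i,g_j)=s+\varepsilon^2\sin\nu s,\qquad|v_j-v_i|\le\varepsilon\nu s,\qquad|v_j-v_i|^2\le2\eta s .$$
Let $Z^*$ be the left side of (2.6), and let $D$ be the squared norm on its right side. For large $N$, (2.5) gives
$$Z^*\ge s+\varepsilon^2\sin\nu s-\frac{(1+\eta/2)(1+\varepsilon^2)}N-o(1)s,\qquad D\le2|v_j-v_i|^2+\frac{10\varepsilon^2}N .$$

- If $j=i+1$, then $N\varepsilon^2\sin\nu s\to\eta$. So $Z^*\ge\eta/(4N)$ and $D\le11\varepsilon^2/N$ for large $N$.
- If $j\ge i+2$, then $1/N\le s/2$ and $\varepsilon^2\sin\nu s\ge-\eta s$. So $Z^*\ge s/4$ and $D\le5\eta s$ for large $N$.

In both cases (2.6) holds with $\delta=\eta/(4N)$. Also $v_1\ne v_2$ for large $N$. Since $N\rho^2>1$, we have $N\rho^q>1$ for some $q>2$.

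Step 3. We prove (b). Regard $1,\dots,N=2^h$ as the leaves of a binary tree of depth $h$, and assign orthonormal vectors to its internal nodes. Let $a_i$ be the sum of these vectors over the nodes whose left subtree contains $i$. Define $b_i$ in the same way with right subtrees. Then $\|a_i\|^2,\|b_i\|^2\le h$, and $\langle a_i,b_j\rangle$ is $1$ if $i<j$ and $0$ otherwise.

Lemma 2.3 with $\varepsilon=1/(4h)$ gives a map $\Pi$ into $\mathbb R^m$, $m=O(h^3)$, that changes these inner products by at most $\frac14$. The vectors $v_j=\Pi a_j+\mathrm i\,\Pi b_j$ therefore satisfy
$$\tfrac12\le\omega(v_i,v_j)\le\tfrac32\qquad(i<j).$$
Take $\zeta_j=0$ and $\rho=\frac1{32}$. For $\xi,\xi'\in E$, the defining series give $|\omega(w,v_j)|\le2$, $|\omega(w,w')|\le2$ and $|z|\le1$. By (2.5), the left side of (2.6) is at least $\frac12-4\rho^2-8\rho>\frac15$. Since $E$ is bounded, (2.6) holds for some $\kappa>0$. Finally, $N\rho^q>1$ for $q<h/5$. □

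## 3 Variation of the iterative schemes

We keep the assumptions of Section 1. Fix $p\in\Omega$, and put
$$G=I-f,\qquad R=\frac{\|f(p)-p\|}{1-l},\qquad K=4K_1 .$$
The mapping $G$ is $(1-l)$-strongly monotone. The ball of radius $R$ about $p$, intersected with $C$, is invariant under $f$ and under every $W_\lambda$. Hence, for any step sizes,
$$\|x_t-p\|\le R,\qquad\|Gx_t\|\le2R,\qquad(I-W_{\lambda_t})x_t=-\varepsilon_tGx_t,\quad\text{where }\varepsilon_t=\frac t{1-t}. \tag{3.1}$$

Except in Theorem 3.5, the step size is a constant $\lambda\in(0,2\alpha)$, and $W=W_\lambda$. Subtracting two instances of (1.1) then gives
$$\|x_t-x_s\|\le\frac{2R}{1-l}\cdot\frac{|t-s|}t. \tag{3.2}$$
Since $I-W$ is monotone, (3.1) gives $(\varepsilon_s-\varepsilon_t)\langle Gx_s,x_t-x_s\rangle\ge\varepsilon_t\langle Gx_t-Gx_s,x_t-x_s\rangle$. Therefore
$$\langle Gx_s,x_t-x_s\rangle\ge0\qquad(0<t<s<1). \tag{3.3}$$

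By *minimization data* we mean $C=\mathbb R^d$, $T=I$, $A=0$ and $B=\lambda^{-1}\partial\psi$, where $\psi$ is convex, Lipschitz and attains its minimum. For such data $W=\operatorname{prox}_\psi$. By Lemma 2.7, any bounded sequence satisfying (2.3) is visited in order by the net of suitable minimization data.

### 3.1 Variation of the implicit algorithm

**Theorem 3.1** *For a constant step size and every $q\ge K\sqrt d$, the net* (1.1) *satisfies*
$$V_q(\{x_t\})\le\frac{4R}{\sqrt{1-l}} .$$

*Proof* Take $t_1>\dots>t_N$. Put $y_i=x_{t_i}$ and
$$\Lambda_{ij}=\langle Gy_i,y_j-y_i\rangle=\langle Gy_i,y_j-p\rangle-\langle Gy_i,y_i-p\rangle .$$
This matrix has rank at most $d+1$, and $\gamma_2(\Lambda)\le4R^2$ by (3.1). For $i<j$, (3.3) and strong monotonicity give
$$\Lambda_{ij}\ge0,\qquad\Lambda_{ji}=-\Lambda_{ij}-\langle Gy_j-Gy_i,y_j-y_i\rangle\le-(1-l)\|y_j-y_i\|^2. \tag{3.4}$$
Lemma 2.6 with $s=q/2$ yields $(1-l)\big(\sum_i\|y_{i+1}-y_i\|^q\big)^{2/q}\le16R^2$. □

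The exponent must grow like a power of the dimension, even for linear $f$.

**Theorem 3.2** *There is an absolute constant $c>0$ such that, for every $d$, some linear contraction of $\mathbb R^d$ and some minimization data give $V_q(\{x_t\})=\infty$ for all $1\le q<cd^{1/3}$.*

*Proof* By decreasing $c$, we may assume that $d$ is large. Take the sequence of Lemma 2.8(b), with $h$ of order $d^{1/3}$ and $2m+1\le d$. It suffices to work in $\mathbb C^m\times\mathbb R$ and to let $f$ vanish on any remaining coordinates.

Choose $\mu>0$ so small that $|1-\kappa\mu-\mathrm i\mu|<1$. For a large number $L$, define
$$f(w,r)=\big((1-\kappa\mu-\mathrm i\mu)w,\,0\big),\qquad y_i=(w_i,r_i),\qquad r_i=\big(L^2+2\mu z_i-\kappa\mu\|w_i\|^2\big)^{1/2}.$$
For $i<j$,
$$\begin{aligned}\langle Gy_i,y_j-y_i\rangle&=\kappa\mu\langle w_i,w_j-w_i\rangle+\mu\,\omega(w_i,w_j)+r_i(r_j-r_i)\\&=\mu Z(\xi_i,\xi_j)-\tfrac12\kappa\mu\|w_j-w_i\|^2-\tfrac12(r_j-r_i)^2 .\end{aligned}$$
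By boundedness and (2.4), $(r_j-r_i)^2=O(L^{-2})Z(\xi_i,\xi_j)$, uniformly in $i$ and $j$. For large $L$, the displayed quantity is therefore at least $\frac14\mu Z(\xi_i,\xi_j)$. So (2.3) holds. Lemma 2.7 gives a net with $V_q(\{x_t\})\ge V_q(\{w_i\})=\infty$ for $1\le q<h/5$. □

Next we determine when the exponent $2$, known for constant $f$, remains valid.

**Theorem 3.3** *If $d=2$ and the step size is constant, then $V_2(\{x_t\})<\infty$. There are planar minimization data with $f\equiv0$ for which $V_q(\{x_t\})=\infty$ for all $1\le q<2$.*

*Proof* Step 1. We reduce to a local statement, by an argument valid in any dimension. If $G\tilde x=0$, then $\tilde x$ solves (1.1) for every $t$, and the net is constant. So let $G\tilde x\ne0$. By (3.2), the net has finite length on each interval $[t_0,1)$. By (3.3) and telescoping, it suffices to find $\delta>0$ and a bounded function $\varphi$ on a neighborhood of $\tilde x$ such that, on this neighborhood,
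$$\langle Gx,x'-x\rangle\ge0\quad\Longrightarrow\quad\varphi(x')-\varphi(x)\ge\delta\|x'-x\|^2. \tag{3.5}$$

Step 2. We construct $\varphi$. Extend $f$ to the plane by composing it with the metric projection $P_C$. Choose orthonormal coordinates with $\tilde x=0$, $G_1(0)=0$ and $G_2(0)>0$. Near $0$, the slope $-G_1/G_2$ is Lipschitz and small.

For $x=(x_1,x_2)$ near $0$, let $\Gamma_x(r)=(r,y_x(r))$ be the integral curve of this slope field through $x$, and put $\varphi(x)=y_x(0)$. The derivatives $\Gamma_x'$ are uniformly Lipschitz, and $\langle G\Gamma_x,\Gamma_x'\rangle=0$. Hence
$$\begin{aligned}(r-x_1)\frac d{dr}\langle Gx,\Gamma_x(r)-x\rangle&=\big\langle Gx-G\Gamma_x(r),\ \Gamma_x(r)-x+O((r-x_1)^2)\big\rangle\\&\le-(1-l)(r-x_1)^2+O(|r-x_1|^3).\end{aligned}$$
On a small enough neighborhood, integration gives $\langle Gx,\Gamma_x(r)-x\rangle\le-\frac{1-l}4(r-x_1)^2$.

Now suppose that $\langle Gx,x'-x\rangle\ge0$, and write $x'=\Gamma_x(x_1')+(0,\Delta)$. Then $G_2(x)\Delta\ge\frac{1-l}4(x_1'-x_1)^2$. So $\Delta\ge0$ and $\|x'-x\|^2=O(\Delta)$. The solutions $y_{x'}$ and $y_x$ differ by $\Delta$ at $x_1'$. By Gronwall's inequality, $\varphi(x')-\varphi(x)\ge\Delta/2$ on a small neighborhood. This proves (3.5).

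Step 3. We construct the example. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$a_i=\frac1{4\sqrt i\,\log(i+2)},\qquad r_1=1,\qquad r_{i+1}=\frac{r_i}{\cos3a_i},\qquad y_i=r_ie^{\mathrm i(-1)^ia_i}.$$
The sequence is bounded because $\sum a_i^2<\infty$. For $j>i$,
$$\langle y_i,y_j-y_i\rangle\ge r_i^2\Big(\frac{\cos2a_i}{\cos3a_i}-1\Big)>0 .$$
Moreover, $|y_{i+1}-y_i|\ge\sin a_i$, and $\sum a_i^q=\infty$ for $q<2$. Apply Lemma 2.7 with $f\equiv0$. □

**Theorem 3.4** *Let $C=\mathbb R^d$, let $f$ be a $C^\infty$ contraction, and put $\theta=\sum_jG_j\,dx_j$. For a constant step size, the following are equivalent:*

(i) *$V_2(\{x_t\})<\infty$ for all admissible $A,B,T$;*

(ii) *$V_q(\{x_t\})<\infty$ for all $q>2$ and all minimization data;*

(iii) *$\theta\wedge d\theta=0$ everywhere.*

*Proof* Clearly (i) implies (ii).

Assume (iii). By Step 1 of the preceding proof, it suffices to establish (3.5) when $G\tilde x\ne0$. The Frobenius theorem [18] gives smooth functions $\varphi$ and $g>0$ near $\tilde x$ with $G=g\nabla\varphi$. By strong monotonicity,
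$$(1-l)\|v\|^2\le g\,\langle\nabla^2\varphi\,v,v\rangle+\langle\nabla g,v\rangle\langle\nabla\varphi,v\rangle .$$
If $\langle Gx,v\rangle\ge0$, Taylor's formula therefore gives
$$\varphi(x+v)-\varphi(x)\ge\big(1-O(\|v\|)\big)\langle\nabla\varphi(x),v\rangle+\frac{1-l}{2g(x)}\|v\|^2-O(\|v\|^3).$$
This proves (3.5), and hence (i).

Now suppose that (iii) fails at some point. Near that point, $\theta$ restricts to a contact form on a suitable three-dimensional affine subspace. Darboux's theorem for contact forms [18] gives a smooth embedding $\Psi$ of a neighborhood of $0\in\mathbb H^1$ with $\Psi^*\theta=dz+\omega(w,dw)$. On a small ball about $0$, of radius at most $1$, the map $\Psi$ is bi-Lipschitz. On this ball, Taylor's formula gives a constant $M\ge1$ with
$$\langle G\Psi(\xi),\Psi(\xi')-\Psi(\xi)\rangle\ge Z(\xi,\xi')-M\|\xi'-\xi\|^2 .$$

Take the sequence of Lemma 2.8(a) with $\kappa=12M$. The dilations $(w,z)\mapsto(\rho w,\rho^2z)$ preserve $\kappa$-verticality. So we may assume that the sequence lies in this ball and that $Z(\xi_i,\xi_j)\le1/(8M)$ for all $i,j$. By (2.4), the points $y_i=\Psi(\xi_i)$ satisfy $\langle Gy_i,y_j-y_i\rangle\ge\frac12Z(\xi_i,\xi_j)$ for $i<j$. Lemma 2.7 now shows that (ii) fails. □

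**Corollary 3.1** *Let $d\ge3$, and let $f$ be an affine contraction of $C=\mathbb R^d$. If its linear part is symmetric, then every constant-step net has finite $2$-variation. Otherwise, however small $l$ is, some minimization data give $V_q(\{x_t\})=\infty$ for some $q>2$.*

*Proof* The form $d\theta$ is constant, and it vanishes exactly in the symmetric case. Since $G$ is onto, $\theta$ takes every covector as a value. When $d\ge3$, a nonzero $2$-form has a nonzero wedge product with some covector. Apply Theorem 3.4. □

We now allow arbitrary step sizes, as in [1]. No bound can hold for the whole net. Indeed, for $d=1$, $T=B=I$, $A=0$ and $f\equiv1$, we have $x_t=t(1+\lambda_t)/(\lambda_t+t)$. A sufficiently rapid oscillation of $\lambda_t$ then makes every $V_q$ infinite. A bound returns when the net is sampled at a doubly exponential scale.

**Theorem 3.5** *Let $0<a<b<2\alpha$, and let $\frac12\ge t_1>t_2>\cdots$ tend to $0$. Put*
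$$m=\sup_{0<s<1}\#\{i:s^2\le t_i\le s\}.$$

(a) *If $m<\infty$, then $V_q(\{x_{t_i}\})\le MR$ for all $q\ge K\sqrt d$ and all choices of $\lambda_t\in[a,b]$. The constant $M$ depends only on $m,l,a,b,\alpha$.*

(b) *If $m=\infty$, then no such bound holds for any finite $q$, even for $d=2$, $A=0$, linear $B$ and $T$, and constant $f$.*

*Proof* Step 1. We show that $\|x_t-W_\mu x_t\|\le M_1R\sqrt t$ for every $\mu\in[a,b]$, where $M_1=M_1(a,b,\alpha)$. Write $x=x_t$, $\lambda=\lambda_t$, $y=J_\lambda(x-\lambda Ax)$ and $e=\lambda(Ax-Ap)$. Since $J_\lambda$ is firmly nonexpansive,
$$\|x-p\|^2-\|y-p\|^2\ge\Big(\frac{2\alpha}\lambda-1\Big)\|e\|^2+\|x-y-e\|^2\ge\Big(1-\frac b{2\alpha}\Big)\|x-y\|^2 .$$
The left side is at most $4R^2t$, because $\|Sy-p\|\le\|y-p\|$ and $\|x-Sy\|\le2Rt$. Also
$$y=J_\mu\Big(y+\frac\mu\lambda(x-y)-\mu Ax\Big),$$
so $\|Sy-W_\mu x\|\le\frac ba\|x-y\|$. Together these estimates prove the claim.

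Step 2. We treat *sparse* sequences, meaning those with $s_1\le\frac12$ and $s_{i+1}\le s_i^4$. By Step 1, (3.1) and the monotonicity of $I-W_{\lambda_s}$,
$$\langle Gx_s,x_t-x_s\rangle\ge-2M_1R^2\sqrt t/s\ge-2M_1R^2s\qquad(t\le s^4).$$
For a finite sparse sequence, put $y_i=x_{s_i}$ and $\chi_j=2M_1R^2\sum_{i<j}s_i$. The matrix
$$\Lambda_{ij}=\langle Gy_i,y_j-y_i\rangle+\chi_j-\chi_i$$
satisfies (3.4). It has rank at most $d+2$, and $\gamma_2(\Lambda)\le4(1+M_1)R^2$. Subsequences of sparse sequences are sparse. So Lemma 2.6 gives $V_q\le M_2R$ along every sparse sequence, where $M_2=4\sqrt{(1+M_1)/(1-l)}$.

Step 3. We prove (a). The sequence $\tau_n=2^{-4^n}$, $n\ge0$, is sparse. For any choice of $s_n\in(\tau_{n+1},\tau_n]$, the three sequences
$$s_n,\ \tau_{n+2},\ s_{n+3},\ \tau_{n+5},\ \dots\qquad(n=0,1,2)$$
are also sparse. Hence $\sum_n\|x_{s_n}-x_{\tau_{n+2}}\|^q\le3(M_2R)^q$.

For $t_i\in(\tau_{n+1},\tau_n]$, write $x_{t_i}=x_{\tau_{n+2}}+e_i$. Each such interval contains at most $2m$ of the $t_i$, so $\sum_i\|e_i\|^q\le6m(M_2R)^q$. Therefore $V_q(\{x_{t_i}\})\le(1+12m)M_2R$.

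Step 4. We prove (b). The interval $[s^2,s]$ is covered by two intervals of the form $[r^{3/2},r]$. So there are arbitrarily small $r$ for which $[r^{3/2},r]$ contains arbitrarily many $t_i$. On $C=\mathbb C$, put $\nu=r^{7/8}$ and take
$$f\equiv1,\qquad A=0,\qquad Bx=\mathrm i\nu x,\qquad Sx=Tx=\frac{1+\mathrm ia\nu}{|1+\mathrm ia\nu|}\,x .$$
Then $\Omega=\{0\}$ and $R=1$. Each $W_\lambda$ is multiplication by a scalar, and
$$x_t=\Big(1+\frac{1-t}t(1-W_{\lambda_t})\Big)^{-1},\qquad1-W_a=O(\nu^2),\qquad1-W_b=\mathrm i(b-a)\nu+O(\nu^2).$$
As $r\to0$, uniformly for $t\in[r^{3/2},r]$, we get $x_t\to1$ if $\lambda_t=a$ and $x_t\to0$ if $\lambda_t=b$. Letting $\lambda_{t_i}$ alternate between $a$ and $b$ produces arbitrarily many jumps of size at least $\frac12$. □

### 3.2 Variation of the explicit algorithm

For power weights, the two schemes have the same variation exponents on each instance.

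**Theorem 3.6** *In* (1.2)*, let $\lambda_n=\lambda$, $\beta_n=\beta\in[0,1)$ and $\alpha_n=\alpha_0(n+1)^{-r}$, where $0<r<1$ and $0<\alpha_0<1-\beta$. Let $\{x_t\}$ be the net with the same data and step size. For every $q>1$, $V_q(\{u_n\})$ is finite if and only if $V_q(\{x_t\})$ is finite.*

*Proof* Put $t(s)=\alpha_0(s+1)^{-r}/(1-\beta)$ for $s\ge0$. The mapping that sends $u_n$ to $u_{n+1}$ is a contraction with constant $1-(1-l)\alpha_n$, and its fixed point is $x_{t(n)}$.

We use the following elementary fact. If $\gamma>0$ and nonnegative numbers $\delta_n$ satisfy
$$\delta_{n+1}\le(1-(1-l)\alpha_n)\delta_n+O(n^{-r-\gamma}), \tag{3.6}$$
then $\delta_n=O(n^{-\gamma})$. This follows by induction, since $n^{-\gamma}-(n+1)^{-\gamma}=o(n^{-r-\gamma})$.

By (3.2), the numbers $\|u_n-x_{t(n)}\|$ satisfy (3.6) with $\gamma=1-r$. In particular, $\{u_n\}$ is bounded. Since $\alpha_n-\alpha_{n+1}=O(n^{-r-1})$, the numbers $\|u_{n+1}-u_n\|$ satisfy (3.6) with $\gamma=1$.

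Let $e(s)=u_{\lfloor s\rfloor}-x_{t(s)}$. These estimates and (3.2) show that, on $[2^j,2^{j+1}]$, the function $e$ has supremum $O(2^{-j(1-r)})$ and $1$-variation $O(1)$. Its $q$-variation there is thus $O(2^{-j(1-r)(1-1/q)})$. Summing over $j$ gives $V_q(e)<\infty$. The net has finite length on $[t(0),1)$, so the assertion follows. □

**Corollary 3.2** *For the parameters of Theorem* 3.6*, all the assertions on finite or infinite variation in Theorems* 3.1–3.4 *and Corollary* 3.1 *hold with $\{u_n\}$ in place of $\{x_t\}$.*

**Remark 3.1** Let $m(N)$ be the least rank of a matrix that is entrywise within $\frac14$ of the $N\times N$ matrix with ones above the diagonal and zeros elsewhere. The best bounds that we know are
$$\log^2N\lesssim m(N)\lesssim\log^3N;$$
see [16, 17]. Our construction gives, in dimension $2m(N)+1$, a net with $V_q=\infty$ for $1\le q<\frac15\log_2N$.

Thus the order $\sqrt d$ in Theorem 3.1 is optimal if $m(N)=O(\log^2N)$. Conversely, replacing $K\sqrt d$ by $o(\sqrt d)$ would prove that $m(N)/\log^2N\to\infty$.

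## 4 Applications

We first consider the two problems treated in [1, Section 4]. Let $S:C\to C$ be nonexpansive. If $B$ is the normal cone operator of $C$, then $J_\lambda=P_C$, and $(A+B)^{-1}0$ is the solution set $\mathrm{VI}(C,A)$ of the Hartman–Stampacchia variational inequality.

Next, let $\Theta:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal. Assume that it is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Its equilibrium set $\mathrm{EP}(\Theta)$ and resolvents $T_\lambda$ are then the zero set and resolvents of a maximal monotone operator with domain in $C$ [19].

**Theorem 4.1** *Consider the constant-step schemes with either*

- *$W=SP_C(I-\lambda A)$, where $0<\lambda<2\alpha$ and $F(S)\cap\mathrm{VI}(C,A)\neq\emptyset$; or*
- *$W=ST_\lambda$, where $\lambda>0$ and $F(S)\cap\mathrm{EP}(\Theta)\ne\emptyset$.*

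*The implicit net, and the explicit sequence with the parameters of Theorem* 3.6*, have finite $q$-variation for $q\ge K\sqrt d$. When $d=2$, they have finite $2$-variation. For each of the two problems there are instances with $S=I$ and linear $f$ whose $q$-variation is infinite for $1\le q<cd^{1/3}$.*

*Proof* The upper bounds follow from Theorems 3.1, 3.3 and 3.6. For the examples, take $C=\mathbb R^d$ and the pair $f,\psi$ from Theorem 3.2. Put
$$A=\lambda^{-1}(I-\operatorname{prox}_\psi),\qquad\Theta(x,y)=\lambda^{-1}\big(\psi(y)-\psi(x)\big).$$
The mapping $A$ is $\lambda$-inverse-strongly monotone, so the step size $\lambda$ is admissible. In both cases $W=\operatorname{prox}_\psi$. □

Lemma 2.6 also limits the size of vertical curves in $\mathbb H^m$, whose own Hausdorff dimension in the Carnot–Carathéodory metric is $2m+2$.

**Theorem 4.2** *Let $\xi=(w,z):[0,1]\to\mathbb H^m$ be continuous. Suppose that, for some $\kappa>0$,*
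$$Z(\xi(s),\xi(t))\ge\kappa\|w(t)-w(s)\|^2\qquad(s<t).$$
*Then its image has Hausdorff dimension at most $K\sqrt m$ in the Carnot–Carathéodory metric.*

*Proof* The squared metric is comparable to $\|w'-w\|^2+|Z|$, and hence to $|Z|$ along the curve. For $t_1<\dots<t_N$, the matrix $\big(Z(\xi(t_i),\xi(t_j))\big)$ has the sign pattern of Lemma 2.6 and rank at most $2m+2$. Its $\gamma_2$-norm is at most $\sup\|w\|^2+2\sup|z|$.

So the curve has finite $q$-variation in this metric for $q=K\sqrt m$. It therefore admits a $1/q$-Hölder parametrization, which gives the bound. □

## References

1. Jung, JS: Iterative algorithms for monotone inclusion problems, fixed point problems and minimization problems. Fixed Point Theory Appl. **2013**, 272 (2013)
2. Jones, RL, Ostrovskii, IV, Rosenblatt, JM: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. **16**, 267-305 (1996)
3. Avigad, J, Rute, J: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergod. Theory Dyn. Syst. **35**, 1009-1027 (2015)
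4. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
5. Torralba, D: Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation. PhD thesis, Université Montpellier II (1996)
6. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553-603 (2022)
7. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
8. Feischl, M: Inf-sup stability implies quasi-orthogonality. Math. Comput. **91**, 2059-2094 (2022)
9. Feischl, M, Niederkofler, D: Quasi-orthogonality is a geometric property. arXiv:2611.25919 (2026)
10. Hardy, GH, Littlewood, JE, Pólya, G: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
11. Lee, T, Shraibman, A, Špalek, R: A direct product theorem for discrepancy. In: Proceedings of the 23rd IEEE Conference on Computational Complexity, pp. 71-80 (2008)
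12. Johnson, WB, Lindenstrauss, J: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189-206 (1984)
13. Kwapień, S, Pełczyński, A: The main triangle projection in matrix spaces and its applications. Stud. Math. **34**, 43-68 (1970)
14. Forster, J: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612-625 (2002)
15. Antonelli, G, Young, R: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
16. Alon, N, Lee, T, Shraibman, A, Vempala, S: The approximate rank of a matrix and its algorithmic applications. In: Proceedings of the 45th ACM Symposium on Theory of Computing, pp. 675-684 (2013)
17. Kashin, BS, Malykhin, YV, Ryutin, KS: Kolmogorov width and approximate rank. Proc. Steklov Inst. Math. **303**, 140-153 (2018)
18. Lee, JM: Introduction to Smooth Manifolds, 2nd edn. Springer, New York (2013)
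19. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
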